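# Transition Curves Decide the Stability of the Fractionally Damped Mathieu Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability charts of parametrically excited oscillators are commonly drawn from transition curves, on which a solution has the period of the excitation or twice that period. For viscous damping this practice rests on Liouville's formula. We derive a substitute for that formula for fractional damping of order $\alpha\in(0,1)$ and use it to settle asymptotic stability of the fractionally damped Mathieu equation for all stiffnesses, amplitudes and positive damping coefficients. There are at most two Floquet multipliers on or outside the unit circle, both are real, and asymptotic stability is equivalent to two explicit continued-fraction inequalities. Unlike in the viscous case, harmonic and subharmonic instability can occur together, and for fixed stiffness and damping all large amplitudes are unstable. Sinusoidal excitation is essential. For almost every waveform built from a given finite set of two or more harmonics, at small amplitude, weak fractional damping destabilizes a stable oscillator through non-real multipliers, away from all transition curves. Non-real multipliers also cross the unit circle in the Mathieu-type system of Haacker et al., for orders in $(1/2,1)$ and small amplitudes.

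**Keywords:** fractional damping, Mathieu equation, Hill determinant, Floquet multipliers, transition curves, stability.

**Notation:**

- $\mathrm D^\alpha$ is the Liouville–Weyl derivative, and complex powers are principal values.
- $q_k$ is the $k$-th Fourier coefficient of a $2\pi$-periodic function $q$.
- For an infinite matrix, $\|A\|=\sum_{k,l}|A_{kl}|$.
- $K$ is a positive constant that may change from line to line.

## 1 Introduction

We study the oscillator
$$\ddot x+c\,\mathrm D^\alpha x+(\delta+q(t))\,x=0,\qquad 0<\alpha<1,\quad c>0,\tag{1}$$
where $q$ is a real trigonometric polynomial of period $2\pi$ with mean zero. The case $q=\varepsilon\cos t$ is the fractionally damped Mathieu equation. We ask whether stability can change only on the *transition curves*, the parameter values at which (1) has a nontrivial $4\pi$-periodic solution.

For viscous damping the answer is classical. Liouville's formula fixes the product of the two Floquet multipliers at a value below one, so they can leave the unit disc only through $\pm1$. This underlies the harmonic balance method of dynamic stability theory [2, 3]. Rand, Sah and Suchorsky [4] carried that method over to the fractional Mathieu equation, and transition curves have since been computed for many related models, see [5, 6]. With memory, however, the state space is infinite-dimensional and the classical argument is lost.

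Haacker et al. [1] point out that transition curves alone determine neither the stable region nor the kind of bifurcation on its boundary. They introduce a fractional Hill matrix, show that it is singular at the exponents of Floquet solutions, and ask whether it is conclusive for stability. They also locate its eigenvalues numerically for a Mathieu-type system. To our knowledge, neither the number nor the position of the unstable multipliers of the fractional Mathieu equation has been determined.

The closest study of the effect of memory that we know is by Diermann, Frerichs and Holthaus [7]. They couple a quantum Mathieu oscillator weakly to a heat bath and find numerically that a suitably shaped bath can destabilize a mechanically stable oscillator. Theorem 2 below excludes such an effect in (1) for sinusoidal excitation, at every damping strength. Theorem 4 produces it with a second harmonic.

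Our aim is to evaluate the infinite determinant as a function of the multiplier $\rho$. The idea of doing so from periodicity and singularities goes back to Hill [8, §19.42]. In the fractional case the determinant has a branch cut on $[0,1]$. The central observation of this paper is that, for sinusoidal excitation, its jump across the cut is a positive factor times the squared modulus of a half-line determinant. This leads to the following results.

- For $q=\varepsilon\cos t$ and all $\alpha,c,\delta,\varepsilon$, the transition curves decide asymptotic stability, through an explicit criterion (Theorem 2).
- The same equation is unstable if $\delta\le|\varepsilon|-K(1+|\varepsilon|)^{1/2}\log(2+|\varepsilon|)$, where $K=K(\alpha,c)$ (Theorem 3).
- With two or more harmonics, the transition curves miss part of the stability boundary for almost every waveform, at small amplitude and weak damping (Theorem 4).
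- For orders in $(1/2,1)$, the Mathieu-type system of [1] has at most two groups of eigenvalues off the branch cuts. At small amplitude they cross the imaginary axis away from the transition curves (Theorem 5).

Section 2 collects the tools, and Section 3 derives the formula for the determinant. Section 4 treats the Mathieu equation and Section 5 the two negative results. Section 6 lists open questions. The passage from the determinant to decay in time is proved in Appendix A.

## 2 Preliminaries

### 2.1 The Initial Value Problem

We use the framework of [1], in which
$$\mathrm D^\alpha x(t)=\frac1{\Gamma(1-\alpha)}\int_{-\infty}^t(t-\tau)^{-\alpha}\dot x(\tau)\,d\tau .$$
The initial data for (1) are a velocity $v_0$ at time $t_0$ and a history $x_0$ on $(-\infty,t_0]$. The history is bounded and locally absolutely continuous, with derivative bounded near $t_0$. The derivative $\mathrm D^\alpha x$ splits into the Caputo derivative with lower bound $t_0$ and a term $\mathcal Fx_0$, which by [1, Lemma 2] satisfies
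$$|\mathcal Fx_0(t)|\le \frac{2\|x_0\|_\infty}{\Gamma(1-\alpha)}(t-t_0)^{-\alpha}.\tag{2}$$
Constant histories give the Caputo initial value problem. Stability refers to the size $\|x_0\|_\infty+|v_0|$ of the data.

We recall that $\mathrm D^\alpha e^{st}=s^\alpha e^{st}$ for $\operatorname{Re}s\ge0$. After an integration by parts, $\mathrm D^\alpha x(t)$ is seen to be continuous in the $C^1$-norm of $x$ on $(-\infty,t]$. Rapidly convergent Fourier series may therefore be differentiated termwise.

### 2.2 Infinite Determinants and the Undamped Equation

If $\|A\|<\infty$, the determinants of the finite sections of $I+A$ converge along any exhaustion of the index set. The limit vanishes exactly when $I+A$ has a null vector in $\ell^2$, and
$$|\det(I+A)-\det(I+A')|\le\|A-A'\|\,e^{1+\|A\|+\|A'\|},\tag{3}$$
see [9, Ch. 3].

For $c=0$, let $B_0(\delta)$ be the trace of the monodromy matrix of (1), and let $\mathcal H=-d^2/dt^2-q$ act on $2\pi$-periodic functions. The following facts are classical [10, Ch. 2]. The eigenvalues of $\mathcal H$ are the roots of $B_0=2$, and $B_0'\neq0$ at a simple eigenvalue. If $m\ge1$ and $\|q\|_\infty<1/8$, then $\mathcal H$ has exactly two eigenvalues $\delta^-\le\delta^+$ within $\|q\|_\infty$ of $m^2$. Moreover $|B_0|<2$ on $[(m-\frac14)^2,\delta^-)$, so the undamped equation is stable there.

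## 3 A Liouville Formula for the Fractional Hill Determinant

Put $L(s)=s^2+cs^\alpha$. As in [1, Theorem 4], the ansatz $x=e^{\lambda t}\sum_kp_ke^{ikt}$ leads to $H(\lambda)p=0$, where
$$H_{kk}(\lambda)=L(\lambda+ik)+\delta,\qquad H_{kl}(\lambda)=q_{k-l}\quad(k\ne l).$$
Let $H_N$ be the section $|k|,|l|\le N$. On the strip $|\operatorname{Im}\lambda|<1$ we define
$$\Delta(\lambda)=4\pi^2\lim_{N\to\infty}\frac{\det H_N(\lambda)}{(N!)^4}.$$
Let $C(\lambda)$ be the same limit with $\det H_N$ replaced by the cofactor of the central entry. Lemma 1 and Theorem 1 also cover $c=0$.

**Lemma 1.** *Both limits exist and have the following properties.*

(a) *$\Delta(\lambda)=E(\lambda)+c\lambda^\alpha C(\lambda)$, where $E$ and $C$ are holomorphic in the strip, real on the real axis, and continuous in the parameters.*

(b) *$\Delta(\lambda+i)=\Delta(\lambda)$ for $-1<\operatorname{Im}\lambda<0$.*

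(c) *$\Delta(\lambda)/(4\sinh^2\pi\lambda)\to1$ as $|\operatorname{Re}\lambda|\to\infty$, and $\gamma^2e^{-2\pi\gamma}C(-\gamma)\to1$ as $\gamma\to+\infty$. Both limits are uniform for bounded parameters.*

(d) *For $\operatorname{Re}\lambda\ge0$, $\Delta(\lambda)=0$ if and only if $H(\lambda)p=0$ for some nonzero $p\in\ell^2$. In that case $e^{\lambda t}\sum p_ke^{ikt}$ is a smooth solution of (1) on $\mathbb R$.*

**Proof.** Divide each row $k\neq0$ by $(\lambda+ik)^2$. Since $\alpha<1$, the result differs from $I$ by a matrix of finite norm. The product of the divisors, multiplied by $4\pi^2/(N!)^4$, tends to $4\sinh^2(\pi\lambda)/\lambda^2$, which has no zero in the strip. This gives convergence and the equivalence in (d). The equation $H(\lambda)p=0$ forces $p_k$ to decay faster than any power, which completes (d).

The determinant is affine in the central entry, and $c\lambda^\alpha$ is the only term that is not holomorphic in the strip. Once this term is removed, the reflection $k\mapsto-k$ turns the matrix into its complex conjugate for real $\lambda$. Together with (3), this proves (a).

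For $\lambda\ne0$ we may divide row $0$ as well and obtain
$$\Delta(\lambda)=4\sinh^2(\pi\lambda)\det(I+A(\lambda)),\qquad \|A(\lambda)\|\le K\sum_k\left(|\lambda+ik|^{\alpha-2}+|\lambda+ik|^{-2}\right).\tag{4}$$
Replacing $\lambda$ by $\lambda+i$ only shifts the indices of $A$, which gives (b). The bound tends to zero as $|\operatorname{Re}\lambda|\to\infty$. This gives (c), for the cofactor as well. ∎

By (b), we can define
$$F(\rho)=\Delta(\lambda),\qquad\rho=e^{2\pi\lambda}.$$
The function $F$ is holomorphic in $\mathbb C\setminus[0,1]$ and continuous up to each side of $(0,1]$. We call its zeros with $|\rho|\ge1$ the *multipliers* of (1). The transition curves are given by $F(1)F(-1)=0$.

**Proposition 1.** *If (1) has no multiplier, then every solution satisfies*
$$|x(t)|+|\dot x(t)|\le K(1+t-t_0)^{-\alpha}\left(\|x_0\|_\infty+|v_0|\right),\qquad t\ge t_0 .$$
*If it has a multiplier, then it is not asymptotically stable. If $|\rho|>1$ for some multiplier, then it has an exponentially growing solution with bounded history.*

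The proof is a Paley–Wiener argument and is given in Appendix A. It remains to locate the zeros of $F$.

**Theorem 1.** *There is a real number $B$ such that*
$$F(\rho)=\rho+\frac1\rho-B-\int_0^1\frac{w(r)}{\rho-r}\,dr,\qquad\rho\in\mathbb C\setminus[0,1),\tag{5}$$
*where $w(r)/(1-r)$ is integrable and*
$$w(e^{-2\pi\gamma})=\frac{c\sin\pi\alpha}{\pi}\,\gamma^\alpha\,C(-\gamma),\qquad\gamma>0.\tag{6}$$
*Every non-real zero of $F$ satisfies*
$$\frac1{|\rho|^2}=1+\int_0^1\frac{w(r)}{|\rho-r|^2}\,dr.\tag{7}$$
*If $q=\varepsilon\cos t$ and $c>0$, then $w\ge0$, and $w>0$ near $r=0$.*

**Proof.** By Lemma 1(a), the boundary values $F(r\pm i0)$ are complex conjugates and $\operatorname{Im}F(r+i0)=\pi w(r)$. Near $r=1$ we have $w=O((1-r)^\alpha)$. Near $r=0$, Lemma 1(c) gives $w(r)\,|dr|=O(\gamma^{\alpha-2})\,d\gamma$. Hence $w(r)/(1-r)$ is integrable.

Lemma 1(c) also gives $F(\rho)/\rho\to1$ at infinity and $\rho F(\rho)\to1$ at zero. So there is a real $B$ for which $F_1(\rho)=F(\rho)-\rho-\rho^{-1}+B$ vanishes at infinity, and $F_1(\rho)=o(1/|\rho|)$ at zero.

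Apply Cauchy's formula to $F_1$ on the contour formed by the circle of radius $r_0$ about zero and the two sides of $[r_0,1]$. The contribution of the circle vanishes as $r_0\to0$. The two sides contribute $\int_{r_0}^1w(r)(r-\rho)^{-1}dr$. This proves (5) off $[0,1]$, and letting $\rho\downarrow1$ proves it at $\rho=1$. Taking imaginary parts gives (7).

Now let $q=\varepsilon\cos t$, so that $H$ is tridiagonal. Deleting the central row and column of $H_N$ leaves two uncoupled blocks. Let $H_N^+$ be the block $1\le k,l\le N$. For real $\lambda$ the other block is its complex conjugate, in reversed order. Therefore
$$C(\lambda)=4\pi^2|P(\lambda)|^2,\qquad P(\lambda)=\lim_{N\to\infty}\frac{\det(-H_N^+(\lambda))}{(N!)^2},\qquad\lambda\in\mathbb R.\tag{8}$$
The limit exists by Section 2.2, after dividing row $k$ by $k^2$, up to the convergent factor $\prod_k(1-i\lambda/k)^2$ of which only the modulus matters. We therefore read $|P|$ in (8) as the limit of the moduli; this is all that is used below. Thus $w\ge0$, and positivity near zero follows from Lemma 1(c). ∎

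**Remark 1.** For $c=0$, formula (5) reads $F=\rho+\rho^{-1}-B$, and Lemma 1(d) identifies $B$ with $B_0(\delta)$. Identity (7) takes the place of Liouville's formula. It gives the modulus of a complex pair in terms of the density $w$, whose sign is then decisive.

## 4 The Fractionally Damped Mathieu Equation

In this section $q=\varepsilon\cos t$ and $a=|\varepsilon|/2$.

### 4.1 The Stability Criterion

For $\xi>0$ put $d(\xi)=\xi^2-\delta-c(i\xi)^\alpha$ and
$$W(\xi)=d(\xi)-\cfrac{a^2}{d(\xi+1)-\cfrac{a^2}{d(\xi+2)-\cdots}}.$$
We define
$$\sigma_+=\delta+\frac{\varepsilon^2}{2}\operatorname{Re}\frac1{W(1)},\qquad\sigma_-=\left|W\!\left(\tfrac12\right)\right|-\frac{|\varepsilon|}2 .$$

**Theorem 2.** *Let $0<\alpha<1$, $c>0$ and $\delta,\varepsilon\in\mathbb R$. The continued fraction converges to a nonzero limit, and the following statements hold.*

(a) *All multipliers are real. At most one is positive and at most one is negative. Each multiplier other than $1$ is a simple zero of $F$.*

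(b) *There is a multiplier $\rho>1$ if and only if $\sigma_+<0$, and a multiplier $\rho<-1$ if and only if $\sigma_-<0$. The transition curves are $\sigma_+=0$, where $\rho=1$, and $\sigma_-=0$, where $\rho=-1$.*

(c) *The equation is asymptotically stable if and only if $\sigma_+>0$ and $\sigma_->0$. All solutions are then $O(t^{-\alpha})$.*

*In particular, the boundary of the asymptotically stable region lies on the transition curves.*

**Proof.** By Theorem 1, the right side of (7) exceeds one. Hence all non-real zeros of $F$ lie in the open unit disc. For real $\rho>1$ and $\rho\le-1$,
$$F'(\rho)=1-\frac1{\rho^2}+\int_0^1\frac{w(r)}{(\rho-r)^2}\,dr>0 .$$
Since $F(\rho)\to\pm\infty$ as $\rho\to\pm\infty$, this proves (a). It also shows that a zero $\rho>1$ exists exactly when $F(1)<0$, and a zero $\rho<-1$ exactly when $F(-1)>0$.

To evaluate these signs, consider the tridiagonal matrix with diagonal $d(\xi+k)$, $k\ge0$, and off-diagonal entries $-\varepsilon/2$. Let $Z(\xi)$ be its determinant after row $k$ has been divided by $(\xi+k)^2$. A null vector $p$ would decay rapidly and satisfy $\sum_k\operatorname{Im}d(\xi+k)\,|p_k|^2=0$. This is impossible because $\operatorname{Im}d<0$. Hence $Z(\xi)\ne0$.

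The truncated continued fractions are quotients of finite sections, so they converge to
$$W(\xi)=\xi^2Z(\xi)/Z(\xi+1)\neq0 .$$
Now expand $\det H_N(0)$ along its central row. Likewise, expand the determinant in (4) at $\lambda=i/2$ across the link between the frequencies $\pm\frac12$. The entries at negative frequencies are the conjugates of those at positive frequencies, so
$$F(1)=4\pi^2|Z(1)|^2\,\sigma_+,\qquad F(-1)=-4\left|Z\!\left(\tfrac12\right)\right|^2\left(1-\frac{a^2}{|W(\frac12)|^2}\right).$$
This proves (b), and (c) follows from Proposition 1. The last statement holds because $\sigma_\pm$ are continuous in the parameters. ∎

Replacing $W(\frac12)$ by $d(\frac12)$ gives the one-term harmonic balance approximation $|\frac14-\delta-c(i/2)^\alpha|=|\varepsilon|/2$ of the principal tongue. With viscous damping at most one multiplier is unstable. In the fractional case the bound of two is attained.

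**Example 1 (Overlapping tongues).** Take $\alpha=\frac12$, $c=\sqrt2$, $\delta=-3$ and $\varepsilon=4$, so that $d(\xi)=\xi^2+3-(1+i)\sqrt\xi$. For $\xi\ge\frac72$ we have $\operatorname{Re}d(\xi)\ge13$, and hence $|W(\xi)|\ge12$. Three terms of the continued fraction therefore give
$$W(1)\approx2.29-1.20i,\qquad W(\tfrac12)\approx1.55-1.09i,$$
with errors below $0.02$. Thus $\sigma_+\approx-0.26$ and $\sigma_-\approx-0.11$. A harmonic and a subharmonic instability are present at the same time.

### 4.2 Large Amplitudes

The substitution $x=e^{-ct/2}y$ reduces the viscously damped Mathieu equation to the undamped one. It shows that, for every $\delta$, the viscous equation has windows of asymptotic stability at arbitrarily large $\varepsilon$. Any amount of fractional damping closes all windows beyond a finite amplitude.

**Theorem 3.** *For $0<\alpha<1$ and $c>0$ there is $K=K(\alpha,c)$ such that the equation has a multiplier with $|\rho|>1$ whenever*
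$$\delta\le|\varepsilon|-K(1+|\varepsilon|)^{1/2}\log(2+|\varepsilon|).$$
*In particular, if $\delta$ is below a threshold depending only on $\alpha$ and $c$, then no amplitude stabilizes the equation.*

**Proof.** Suppose that $h=|\varepsilon|-\delta>0$ and that no multiplier has $|\rho|>1$. Put $R=2+|\delta|+|\varepsilon|$. All constants below depend only on $\alpha$ and $c$. We bound $|P|$ from above and from below.

*Step 1: upper bound.* We have $F(1)\ge0\ge F(-1)$, while (5) gives
$$F(1)-F(-1)=4-2\int_0^1\frac{w(r)}{1-r^2}\,dr .$$
Hence $\int_0^1w\le2$. Choose $\gamma_0\ge1$ such that $2\gamma-c(\gamma^\alpha+1)\ge1$ for $\gamma\ge\gamma_0$. By (6) and (8), there is $\gamma\in[\gamma_0,\gamma_0+1]$ with $|P(-\gamma)|\le K$.

*Step 2: factorization.* The diagonal entries of $-H_N^+(-\gamma)$ are
$$d_k=k^2-\delta-\gamma^2+2i\gamma k-c(-\gamma+ik)^\alpha .$$
For a suitable integer $M=M(\alpha,c)\ge1$ they satisfy $\operatorname{Im}d_k\ge1$ and $\operatorname{Re}d_k\ge k^2-\delta-Mk^\alpha$. In particular,
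$$\operatorname{Re}d_{M+j}\ge b_j:=j^2-\delta .$$
The determinant equals $\prod_{k=1}^NW_k$, where $W_N=d_N$ and $W_k=d_k-a^2/W_{k+1}$. By backward induction,
$$\operatorname{Im}W_k\ge1,\qquad\operatorname{Im}W_k\ge\frac{a^2}{|W_{k+1}|^2}\operatorname{Im}W_{k+1}.\tag{9}$$

*Step 3: bounds on the factors.* Put $\zeta(b)=a$ for $|b|\le2a$, and $\zeta(b)=\frac12(b+\sqrt{b^2-4a^2})$ for $b\ge2a$. This function is nondecreasing, and Jensen's formula gives
$$\log\zeta(b)=\frac1{2\pi}\int_0^{2\pi}\log|b-\varepsilon\cos t|\,dt.\tag{10}$$
All $b_j$ exceed $-2a$. Let $n$ be the number of $j\ge1$ with $b_j<2a$. Put $J=2M\lceil R\rceil>n$ and take $N>M+J$.

For $j>n$, backward induction gives $|W_{M+j}|\ge\zeta(b_j)\ge a$, since
$$b_j-a^2/\zeta(b_{j+1})\ge b_j-a^2/\zeta(b_j)=\zeta(b_j).$$
If $n\ge1$, then (9) gives
$$|W_{M+1}|^2\ge\operatorname{Im}W_{M+1}\ge\prod_{j=2}^n\frac{a^2}{|W_{M+j}|^2},\qquad\text{so}\qquad\prod_{j=1}^n|W_{M+j}|\ge a^{n-1}\ge\frac1R\prod_{j=1}^n\zeta(b_j).$$
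For $k\le M$ we use $|W_k|\ge1$. For $k>M+J$ we use $|W_k|\ge k^2-Mk^\alpha-R\ge k^2/2$. The product of $|W_k|/k^2$ over this last range is then at least $1/K$. Letting $N\to\infty$, we obtain
$$\log|P(-\gamma)|\ge\sum_{j=1}^J\log\zeta(j^2-\delta)-2\log\big((M+J)!\big)-K\log R .$$

*Step 4: conclusion.* Monotonicity of $\zeta$ and Stirling's formula give
$$\log|P(-\gamma)|\ge\int_0^J\log\frac{\zeta(y^2-\delta)}{y^2}\,dy-K\log R .$$
For real $u$ one has $\int_0^\infty\log|1+u/y^2|\,dy=\pi\sqrt{\max(u,0)}$. If $|u|\le R$, the part $y>J$ contributes at most $1$ in modulus. Apply this to $u(t)=-\delta-\varepsilon\cos t$, using (10) and Step 1. We find
$$\int_0^{2\pi}\sqrt{\max(u(t),0)}\,dt\le K\log R .$$
Within distance $\sqrt{h/(h+|\varepsilon|)}$ of a point where $u$ is maximal, we have $u\ge h/2$. Hence
$$\frac h{\sqrt{h+|\varepsilon|}}\le K\log(2+h+2|\varepsilon|).$$
If $h\ge|\varepsilon|$, this bounds $h$ by a constant. Otherwise it gives $h\le K\sqrt{|\varepsilon|}\log(2+|\varepsilon|)$. The theorem follows on enlarging $K$. ∎

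## 5 Systems with Non-Real Critical Multipliers

The sign of $w$ came from two sources: the tridiagonal form of $H$, and the sign of $\operatorname{Im}L$ on the cut. We now give up each of them in turn.

### 5.1 Excitation with Several Harmonics

For a finite set $\Lambda$ of positive integers, let $V_\Lambda$ be the space of real trigonometric polynomials with $q_k=0$ unless $|k|\in\Lambda$. If $\Lambda$ has one element, a shift and rescaling of time reduce (1) to the Mathieu equation, and Theorem 2 applies. The next result shows that this is the only choice of $\Lambda$ for which the transition curves always decide stability.

**Theorem 4.** *Let $\Lambda$ have at least two elements. There is a nonzero homogeneous polynomial $\Theta$ on $V_\Lambda$ with the following property. Let $0<\alpha<1$, $\Theta(\tilde q)\ne0$ and $q=\varepsilon\tilde q$, where $\varepsilon\neq0$ is sufficiently small. Then there are $\delta_1<\delta_2$ and $c_0>0$ such that:*

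(a) *the undamped equation is stable for all $\delta\in[\delta_1,\delta_2]$;*

(b) *for $0<c<c_0$, no $\delta\in[\delta_1,\delta_2]$ lies on a transition curve;*

(c) *for $0<c<c_0$, equation (1) is asymptotically stable at $\delta_1$ and has a non-real pair of multipliers with $|\rho|>1$ at $\delta_2$.*

The instability will come from an edge of a stability interval whose periodic eigenfunction has nonzero mean. We first show that such edges exist. The proof isolates the terms with one-sided frequencies, a device familiar from Gasymov's potentials [11].

**Lemma 2.** *There are $m\ge1$ and a nonzero homogeneous polynomial $\Theta$ on $V_\Lambda$ with the following property. If $\Theta(\tilde q)\neq0$, $q=\varepsilon\tilde q$ and $\varepsilon\ne0$ is small, then the eigenvalue $\delta^-$ of $\mathcal H$ near $m^2$ is simple and its eigenfunction has nonzero mean.*

**Proof.** Choose $j<k$ in $\Lambda$. Write $j/k=j'/k'$ in lowest terms and put $m=(k'-1)j$. The eigenvalue problem reads
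$$(\delta-l^2)p_l+\sum_nq_{l-n}p_n=0,\qquad l\in\mathbb Z .$$
For $|\delta-m^2|\le\frac12$ and small $q$, a Neumann series eliminates all $p_l$ with $l\notin\{-m,0,m\}$. There remains a Hermitian $3\times3$ system $S$, real analytic in $(\delta,q)$, with $S_{-l,-n}=\overline{S_{ln}}$. For $l\neq n$,
$$S_{ln}=-\sum\frac{\prod_{i=1}^{\nu}(-q_{l_i-l_{i-1}})}{\prod_{i=1}^{\nu-1}(\delta-l_i^2)}.\tag{11}$$
The sum runs over all paths $n=l_0,\dots,l_\nu=l$ whose interior points avoid $\{-m,0,m\}$. Put $u=S_{m,0}$, $z=S_{m,-m}$ and $\psi(\delta,q)=\operatorname{Im}(z\bar u^2)$.

Suppose that an eigenfunction has mean zero. We may take it to be real, so that $p_0=0$ and $p_{-m}=\bar p_m\ne0$. Rows $0$ and $m$ of the system read
$$\bar up_m+u\bar p_m=0,\qquad S_{mm}p_m+z\bar p_m=0 .$$
Thus $\bar u^2p_m^2$ and $z\bar p_m^2$ are real, and $\psi=0$. A double eigenvalue always has an eigenfunction of mean zero. The conclusion of the lemma therefore holds wherever
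$$\Psi(q)=\psi(\delta^-,q)\,\psi(\delta^+,q)\neq0 .$$
The numbers $\delta^\pm$ are the eigenvalues of a $2\times2$ matrix that is analytic in $q$ [12, Ch. VII], and $\Psi$ is symmetric in them. Hence $\Psi$ is real analytic near $q=0$. It suffices to show that $\Psi\not\equiv0$, for then its lowest nonzero Taylor term serves as $\Theta$.

Take $q_j=-\tau^j$ and $q_k=-\tau^kY$, where $Y^{j'}=i$ and $\tau>0$ is small. Let the other coefficients with positive index vanish. Each path in (11) carries $\tau$ to the power of its total length. The increasing paths therefore dominate, and their denominators are positive.

The only increasing path from $0$ to $m$ has $k'-1$ steps of size $j$. An increasing path from $-m$ to $m$ is of one of two kinds:

- It has $2k'-2$ steps of size $j$. It then passes through $0$ and is excluded.
- It has $k'-2$ steps of size $j$ and $j'$ steps of size $k$. It then has too few steps of size $j$ to visit $0$, and is admitted.

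Consequently, uniformly in $\delta$,
$$u=-\tau^m(\kappa_1+O(\tau)),\qquad z=-\tau^{2m}(i\kappa_2+O(\tau)),$$
where $\kappa_1$ and $\kappa_2$ are positive continuous functions of $\delta$. So $\psi\ne0$ for small $\tau$, and $\Psi\not\equiv0$. ∎

**Proof of Theorem 4.** Take $m$ and $\Theta$ from Lemma 2 and put $\delta_1=(m-\frac14)^2$. A subscript $0$ refers to $c=0$. For $\delta\in[\delta_1,\delta^-)$ write $B_0(\delta)=2\cos\varphi$ with $0<\varphi<\pi$, and define
$$\mathcal I(\delta)=\frac{\sin\pi\alpha}\pi\int_0^1\frac{\gamma^\alpha\,C_0(-\gamma)}{|e^{i\varphi}-r|^2}\,dr,\qquad r=e^{-2\pi\gamma}.$$
By Lemma 1(c), dominated convergence applies to this integral when the parameters vary.

For $q=0$ and $\delta=\delta_1$ we have $B_0=0$ and $C_0(\lambda)=2\cosh(2\pi\lambda)/(\lambda^2+\delta_1)>0$. Hence $\mathcal I(\delta_1)>0$ for small $\varepsilon$.

Next, $H_0(0)$ is the matrix of $\delta-\mathcal H$. Cramer's rule gives
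$$C_0(0)=(2-B_0(\delta))\,\langle(\delta-\mathcal H)^{-1}1,1\rangle,$$
with the inner product normalized by $\langle1,1\rangle=1$. Let $\phi$ be the normalized eigenfunction at $\delta^-$. As $\delta\uparrow\delta^-$, the right side tends to $-B_0'(\delta^-)|\langle\phi,1\rangle|^2$. This is negative by Lemma 2 and Section 2.2.

Thus $C_0(-\gamma)$ is bounded above by a negative constant for $\gamma$ near $0$ and $\delta$ near $\delta^-$. As $\delta\uparrow\delta^-$ we have $\varphi\to0$, and $(1-r)^{\alpha-2}$ is not integrable at $r=1$. The part of $\mathcal I$ away from $r=1$ stays bounded, so Fatou's lemma gives $\mathcal I(\delta)\to-\infty$. Fix $\delta_2\in(\delta_1,\delta^-)$ with $\mathcal I(\delta_2)<0$. Statement (a) then holds by Section 2.2.

Now let $c\to0$. By Lemma 1(a), (3) and (4), $F\to F_0$ locally uniformly off $[0,1]$, and $F/\rho\to F_0/\rho$ uniformly on $|\rho|\ge1$. Both limits are uniform for $\delta\in[\delta_1,\delta_2]$. By Rouché's theorem, $F$ has exactly one zero $\rho_c$ near $e^{i\varphi}$ for small $c$, and $\rho_c,\bar\rho_c$ are the only possible multipliers. This proves (b). Finally, (6) and (7) give
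$$\frac{|\rho_c|^{-2}-1}{c}\to\mathcal I(\delta).$$
So $|\rho_c|<1$ at $\delta_1$ and $|\rho_c|>1$ at $\delta_2$. Proposition 1 yields (c). ∎

**Example 2.** For $\Lambda=\{1,2\}$ we have $m=1$, and to first order $u=q_1$ and $z=q_2$. Hence $\Theta(q)=(\operatorname{Im}(q_2\bar q_1^2))^2$. Theorem 4 applies to $\tilde q=\cos t+b\sin2t$ for every $b\neq0$, however small.

### 5.2 The Mathieu-Type System of Haacker et al.

Up to a time shift and the names of the parameters, the system in [1, Example 6] is
$$\mathrm D^\alpha y=\begin{pmatrix}0&1\\-\delta-\varepsilon\cos t&0\end{pmatrix}y.\tag{12}$$
Assume $\frac12<\alpha<1$ and put $\beta=2\alpha$. Eliminating the second component from its Hill problem leaves $H(\lambda)p=0$ with $q=\varepsilon\cos t$ and $L(s)=s^\beta$. We define
$$G(\rho)=(2\pi)^\beta e^{\pi(2-\beta)\lambda}\lim_{N\to\infty}\frac{\det H_N(\lambda)}{(N!)^{2\beta}},\qquad\rho=e^{2\pi\lambda}.$$
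The zeros of $G$ in $\mathbb C\setminus[0,1]$ correspond to the groups $\lambda+i\mathbb Z$ of eigenvalues off the branch cuts. Those with $|\rho|\ge1$, and a possible zero at $1$, are again called multipliers. Two groups were found numerically in [1].

**Theorem 5.** *Let $\frac12<\alpha<1$.*

(a) *For all real $\delta$ and $\varepsilon$, the function $G$ has at most two zeros in $\mathbb C\setminus[0,1]$, counted with multiplicity.*

(b) *For every sufficiently small $\varepsilon\neq0$ there is an interval $[\delta_1,\delta_2]$ that meets no transition curve, such that (12) has a non-real pair of multipliers with $|\rho|>1$ at $\delta_1$ and no multiplier at $\delta_2$.*

**Proof.** (a) Repeat the proof of Lemma 1 with the divisors $(\lambda+ik)^\beta$, which is possible because $\beta>1$. On the strip we obtain $G=E+\lambda^\beta C$, where $E$ and $C$ are holomorphic and real on the real axis. As in (8), $C(-\gamma)\ge0$, with strict inequality for large $\gamma$.

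Formula (4) becomes
$$G(\rho)=\rho\,(1-1/\rho)^\beta\det(I+A(\lambda)),$$
first for $\lambda>0$ and then by analytic continuation. The last factor is $i$-periodic and tends to one as $|\operatorname{Re}\lambda|\to\infty$. So $G$ is holomorphic off $[0,1]$, $G/\rho\to1$ at infinity, and $G=O(|\rho|^{1-\beta})$ at zero. Since $\sin\pi\beta<0$, the contour argument of Theorem 1 now gives the opposite sign:
$$G(\rho)=\rho-B+\int_0^1\frac{\tilde w(r)}{\rho-r}\,dr,\qquad\tilde w\ge0,\quad\tilde w\not\equiv0 .$$

If there were more than two zeros, we could select $\rho_1,\dots,\rho_n$ among them, with $n=3$ or $4$, forming a list invariant under conjugation. The divided difference of $G$ at these nodes would vanish. But it equals
$$(-1)^{n-1}\int_0^1\frac{\tilde w(r)}{\prod_i(\rho_i-r)}\,dr,$$
and the denominator is real and of constant sign on $[0,1]$. This is a contradiction.

(b) Put $a=|\varepsilon|/2$. For small $\lambda$, $\delta$ and $a$, eliminating all $p_k$ with $k\neq0$ reduces $G=0$ to
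$$\lambda^\beta+\delta-a^2\mu(\lambda,\delta,a^2)=0 .$$
Here $\mu$ is holomorphic, real for real arguments, and $\mu(\lambda,0,0)=(\lambda+i)^{-\beta}+(\lambda-i)^{-\beta}$. In particular,
$$\kappa:=\partial_\lambda\mu(0,0,0)=2\beta\sin(\pi\beta/2)>0 .$$
Let $\delta_*(a)$ be the small real solution of $\delta=a^2\mu(0,\delta,a^2)$, and substitute
$$s=(\kappa a^2)^{1/(\beta-1)},\qquad\lambda=sz,\qquad\delta=\delta_*+s^\beta\eta .$$
After division by $s^\beta$, the left side tends to $z^\beta-z+\eta$ as $a\to0$, uniformly for bounded $z$ and $\eta$.

Define $\theta>0$ by $\theta^{\beta-1}\sin(\pi\beta/2)=1$. At $\eta_0=\theta^\beta|\cos(\pi\beta/2)|$ the limit function has the zero $z=i\theta$. Its derivative there has real part $\beta-1>0$. The zero is therefore simple and moves to the left as $\eta$ increases.

Choose $0<\eta_1<\eta_0<\eta_2$ close to $\eta_0$. By Rouché's theorem, for small $a$ the function $G$ has a non-real pair of zeros for all $\eta\in[\eta_1,\eta_2]$. The pair lies outside the unit circle at $\eta_1$ and inside at $\eta_2$. By (a) there is no other zero off $[0,1]$. Finally, $G(1)\neq0$ because $\eta\ge\eta_1>0$. ∎

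## 6 Conclusion and Open Questions

The sign of the jump of the Hill determinant governs how stability is lost. For the fractionally damped Mathieu equation this sign is favorable at all parameter values. Transition curves are then exact stability boundaries, and $\sigma_+$ and $\sigma_-$ tell which side is stable. For the other two systems in Table 1, a search for periodic solutions can overlook an instability.

**Table 1.** Multipliers with $|\rho|\ge1$.

| System | Bound on their number | Crossing of the unit circle |
|---|---|---|
| Viscous damping, any $q$ | 1 | only at $\pm1$ |
| Equation (1), one harmonic | 2, attained | only at $\pm1$ |
| Equation (1), several harmonics | not determined here | also at non-real points, under the assumptions of Theorem 4 |
| System (12), $\frac12<\alpha<1$ | 2 off $\rho=1$ | also at non-real points, for small $\varepsilon\ne0$ |

The following questions are left open.

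1. How many unstable multipliers can (1) have for a given set of harmonics?
2. Is the order $|\varepsilon|^{1/2}\log|\varepsilon|$ in Theorem 3 sharp?
3. Where the transition curves bound the stable region, Theorem 2 excludes asymptotic stability. Is the equation Lyapunov stable there, and what bifurcates in a nonlinear oscillator at a point where $\sigma_+=\sigma_-=0$?

## A Proof of Proposition 1

If $\rho$ is a multiplier, the solution in Lemma 1(d) is bounded on $(-\infty,t_0]$ and is multiplied by $\rho$ over each period. Its real or imaginary part proves the last two assertions.

Assume now that there is no multiplier. A translation of $q$ conjugates $H$ by a diagonal matrix and leaves $F$ unchanged, so we may take $t_0=0$. By linearity we may also take $\|x_0\|_\infty+|v_0|=1$.

*Reduction to a Volterra equation.* Let $g$ be the function with Laplace transform $1/(L(s)+1)$, extended by zero to $t<0$. The function $L+1$ is positive on $[0,\infty)$. Its imaginary part is nonzero on the rest of the closed right half plane and on both sides of the negative axis. Moving the inversion contour onto the cut therefore writes $g$ as finitely many exponentially decaying terms plus
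$$\frac{c\sin\pi\alpha}\pi\int_0^\infty\frac{\gamma^\alpha e^{-\gamma t}}{|L(-\gamma+i0)+1|^2}\,d\gamma .$$
Hence $g\in C^2[0,\infty)$ and $|g|+|\dot g|+|\ddot g|\le K(1+t)^{-1-\alpha}$. Also $g(0)=0$.

With $b=1-\delta-q$, variation of constants turns the initial value problem into
$$x=f+g*(bx),\qquad f=x(0)\dot g+v_0g+c\,g*\left(\frac{x(0)\,t^{-\alpha}}{\Gamma(1-\alpha)}-\mathcal Fx_0\right).\tag{13}$$
This linear Volterra equation has a unique solution. By (2), $|f|+|\dot f|\le K(1+t)^{-\alpha}$.

*Decomposition into periods.* Define $X_n,f_n\in C[0,2\pi]$ by $X_n(\tau)=x(2\pi n+\tau)$ and $f_n(\tau)=f(2\pi n+\tau)$. Then (13) reads
$$X_n=f_n+\sum_{l=0}^nT_{n-l}X_l,\qquad(T_ny)(\tau)=\int_0^{2\pi}g(2\pi n+\tau-t)\,b(t)\,y(t)\,dt .$$
The operators $T_n$ are compact, with operator norms at most $K(1+n)^{-1-\alpha}$. Put $T(z)=\sum_nT_nz^n$.

We claim that $I-T(z)$ is invertible for $|z|\le1$. At $z=0$ this holds because $T_0$ is a Volterra operator. Otherwise write $z=e^{-2\pi\lambda}$ with $\operatorname{Re}\lambda\ge0$, and suppose that $y=T(z)y$. Extend $y$ from $[0,2\pi)$ to $\mathbb R$ by $y(t+2\pi)=e^{2\pi\lambda}y(t)$. Then
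$$y(t)=\int_{-\infty}^tg(t-\tau)\,b(\tau)\,y(\tau)\,d\tau .$$
The Fourier coefficients of the periodic function $p=e^{-\lambda t}y$ thus satisfy $(L(\lambda+ik)+1)p_k=(bp)_k$. This is $H(\lambda)p=0$. Since there is no multiplier, Lemma 1(d) gives $y=0$. The claim follows from the Fredholm alternative.

*Decay.* We use the Bochner–Phillips theorem [13]: if an absolutely convergent Fourier series with values in a unital Banach algebra is invertible at every point, then its inverse has an absolutely convergent Fourier series. The inverse $U(z)=(I-T(z))^{-1}$ is also holomorphic in the disc. Hence $U(z)=\sum_{n\ge0}U_nz^n$, and the norms of the $U_n$ are summable.

The operators $nT_n$ are uniformly bounded. The identity $U'=UT'U$ then shows that the operators $nU_n$ are uniformly bounded as well. Split $X_n=\sum_{l=0}^nU_{n-l}f_l$ at $l=n/2$. For $n\ge1$,
$$\|X_n\|_\infty\le\frac Kn\sum_{l<n/2}(1+l)^{-\alpha}+Kn^{-\alpha}\le Kn^{-\alpha}.$$
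This is the bound for $x$. The bound for $\dot x$ follows from $\dot x=\dot f+\dot g*(bx)$. ∎
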